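# Rare Signals and the Limits of the Maximin Theorem for Subjective Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Matsushima (1997) showed that myopic players who adapt to recent experience and monitor their opponents with slight noise come to choose maximin actions and to perceive a trivial game. His players distinguish finitely many signals. This paper asks how far the theorem extends when the signals are countable.

Suppose that signal probabilities stay within constant factors of a reference distribution, and that beliefs are supported on recently observed signals. We give a necessary and sufficient condition on the tail of that distribution for his conclusions to hold, with frequency one, in every environment with a unique maximin action and for every learning procedure satisfying his conditions. The threshold is exponential decay if adaptation takes one period. It is doubly exponential decay, $\exp(-s^j)$, if adaptation takes $s\ge2$ periods.

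With subexponential tails the conclusion is reversed. Given fixed payoffs, an initially optimistic player who averages her recent payoffs keeps using exactly the actions that are not obviously dominated. Every game without obviously dominated actions is then perceived correctly with high probability in the long run, under a suitable almost perfect monitoring technology.

We also solve Matsushima's two-action example under Gaussian noise, for a manager who remembers the last payoff at each signal.

**JEL Classification Numbers:** C72, C73, D83.

**Keywords:** subjective game, maximin action, imperfect monitoring, rare signals, obvious dominance.

## 1. Introduction

This paper studies players who do not know their payoff functions and construct them from experience. In Matsushima (1997), a player keeps one payoff evaluation for each pair of an own action and a signal about her opponents' actions. She revises it only when that pair occurs, a bounded run of worst outcomes pushes it to the bottom, and she never experiments.

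His conclusion is strong. Under arbitrarily slight noise with full support, she ends up choosing her maximin action. She also comes to believe that its worst payoff exceeds the best payoff of every other action. A game in which each player has such an action is called *trivial*. Hence the prisoner's dilemma, the stag hunt and the hawk-dove game are never perceived in the long run. He suggests in his Section 6 that richer subjective games require a weakening of his Uniform Adaptation condition.

The proof spoils an action's evaluations one signal at a time until none is left, so it needs a finite set of signals. Many ordinary signals, such as a count of customers or a rounded Gaussian measurement, take infinitely many values. An abandoned action is then recalled whenever a rare signal with a good record appears, and when she tries it she may repair her evaluations at the common signals. The outcome depends on how the rarity of such reminders compares with the difficulty of spoiling all the commoner signals at once.

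We retain all of Matsushima's conditions on the learning procedure, including Uniform Adaptation, and obtain three results.

The first concerns his example of a manager whose risky project succeeds with probability $p$. Let her remember the last payoff at each signal, start optimistically, and expect the last signal to recur. The state is $0$ or $1$, and the signal is the state plus Gaussian noise, rounded to an integer. Theorem 1 gives the last row of Figure 1.

| Monitoring | Long-run frequency of the risky project |
|---|---|
| Perfect | $p$ |
| Gaussian, extreme readings pooled into finitely many signals | $0$ |
| Gaussian, all readings distinguished, variance tending to zero | $\max\{2p-1,0\}$ |

*Figure 1: Three kinds of accurate monitoring*

The second result, Theorem 2, finds the exact range of the maximin theorem. Suppose that the probability of signal $j$ stays within constant factors of $r_j$ in every state, where $r_1\ge r_2\ge\cdots$, and that beliefs are supported on recent signals. Let adaptation take $s$ periods. Then maximin choice and triviality hold with frequency one, for all such procedures and all such environments with a unique maximin action, if and only if

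$$\liminf_{J\to\infty}\left(\frac{\sum_{j>J}r_j}{(r_1\cdots r_J)^{s-1}}\right)^{1/J}=0. \tag{1}$$

If (1) fails, there are examples in which the frequency of the maximin action is arbitrarily close to zero.

The third result, Theorem 3, treats tails that decay more slowly than every exponential, for fixed payoffs and initially optimistic players who average their recent payoffs. An action now disappears only if its best payoff lies below the maximin value. Any game without such actions is its own long-run subjective game, with probability close to one, under some almost perfect monitoring technology with full support. The opponents may depend on history in any way, provided each of their action profiles has probability bounded away from zero.

Section 2 analyzes the example. Section 3 presents the model and proves the tail criterion. Section 4 treats thick tails. Section 5 gives examples, Section 6 discusses the assumptions, and Section 7 relates the results to earlier work.

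## 2. Gaussian Monitoring: An Example

A manager chooses between a safe project, which pays $0$, and a risky project, which pays $100$ in a boom and $-100$ in a recession. After choosing, she observes her payoff and a signal from a countably infinite set. The state-signal pairs are i.i.d. and unaffected by her choices. Let $q_j$ be the probability of signal $j$, and let $b_j\in(0,q_j)$ be the probability of a recession together with signal $j$.

She follows the *$s$-strike rule*, where $s\ge1$:

- She evaluates the safe project at $0$. For each signal $j$ she holds an evaluation $v(j)\in\{-100,100\}$ of the risky project.
- After a risky trial with signal $j$, she sets $v(j)=-100$ if her last $s$ risky trials, including this one, all gave a loss with signal $j$. Otherwise she sets $v(j)=100$.
- She starts with the risky project. Afterwards she repeats her last choice with probability $\lambda\in(0,1)$, and otherwise chooses the project with the higher evaluation at the last observed signal.

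For $s=1$, she simply remembers the last risky payoff at each signal. She is *optimistic* if all $v(j)$ start at $100$, and *pessimistic* if they all start at $-100$.

Let $\chi_j\in\{0,1\}$ be independent random variables with $\Pr(\chi_j=0)=\beta_j:=b_j^s/q_j$. Define

$$Z=\sum_jq_j\chi_j,\qquad H=\frac1{E[1/Z]},$$

with $H=0$ if the expectation is infinite.

**Lemma 1:** *(i) An optimistic manager almost surely chooses the risky project with limiting frequency $H$.*

*(ii) If $s=1$, a pessimistic manager chooses the risky project infinitely often with probability $H/(1-\lambda+\lambda H)$.*

The idea is to count time in risky trials. On this clock the evaluations are asymptotically independent, and $Z$ is the probability of a signal that recommends the risky project. Converting to calendar time gives the weight $1/Z$.

**Proof of Lemma 1:** (i) Let $X_n$ be the state-signal pair at the $n$-th risky trial. Extend this i.i.d. sequence to all $n\in\mathbb Z$. Let $i\le n$ be the last index with signal $j$. Put $\chi_j(n)=0$ if $X_i,\dots,X_{i-s+1}$ all equal (recession, $j$), and $\chi_j(n)=1$ otherwise.

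For a finite set $S$ of signals, let $f(S)$ be the probability that $\chi_j(n)=0$ for all $j\in S$. Read the sequence backwards from $n$. The first signal met from $S$ is $j$ with probability $q_j/\sum_{i\in S}q_i$. Given this, the required run occurs with probability $\beta_j$. The run contains no other signal, and the unread part of the sequence is again i.i.d. Hence

$$f(S)=\sum_{j\in S}\frac{q_j}{\sum_{i\in S}q_i}\,\beta_j f(S\setminus\{j\}),$$

and induction gives $f(S)=\prod_{j\in S}\beta_j$. The same reading gives the same value conditional on the signal of $X_n$. Thus $(\chi_j(n))_j$ has the law of $(\chi_j)_j$ and is independent of that signal.

Put $Z_n=\sum_jq_j\chi_j(n)$. Let $I_n$ indicate that $\chi_j(n)=0$ at the signal $j$ of $X_n$. By the independence just shown, $E[I_n\mid Z_n]=1-Z_n$.

Let $Z_n'>0$ be the total probability of the signals that she actually evaluates at $100$ after trial $n$. Optimism gives $Z_n'\ge Z_n$. Her evaluation at $j$ agrees with $\chi_j(n)$ once $j$ has occurred at an index between $s$ and $n$. So for each $\delta>0$, eventually $Z_n'\le Z_n+\delta$.

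Let $G_n$ be the number of safe periods between trials $n$ and $n+1$, where $n\ge s$. It is zero if $I_n=0$. If $I_n=1$, it is zero with probability $\lambda$, and otherwise geometric on $\{1,2,\dots\}$ with parameter $(1-\lambda)Z_n'$. Its conditional mean is therefore $I_n/Z_n'$.

Generate the $G_n$ monotonically from independent uniform variables. Replacing $Z_n'$ by $Z_n$, or by $\min\{1,Z_n+\delta\}$, gives stationary ergodic sequences that eventually bound $G_n$ from above and below. Apply the ergodic theorem and let $\delta\downarrow0$. Almost surely,

$$\frac1n\sum_{i\le n}(1+G_i)\to1+E\left[\frac{1-Z}{Z}\right]=E[1/Z].$$

This proves (i).

(ii) Along $X_1,X_2,\dots$, the set of signals evaluated at $100$ is a Markov chain started at the empty set. Given the first $n$ signals, it is empty after trial $n$ with probability $\prod\beta_j$, where the product runs over the distinct signals seen. Averaging gives $E[(1-Z)^n]$.

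The expected number of visits to the empty set is thus $\sum_{n\ge0}E[(1-Z)^n]=E[1/Z]$, so the probability of never returning is $H$. While the set is nonempty, she almost surely makes another trial. At each return to the empty set, she stops forever with probability $1-\lambda$. The required probability $x$ therefore solves $x=H+(1-H)\lambda x$. **Q.E.D.**

Now let a boom have probability $p\in(0,1)$. Let the signal be the integer nearest to $\Delta+\sigma N$ in a boom and to $\sigma N$ in a recession, where $N$ is standard normal and $\Delta,\sigma>0$.

**Theorem 1:** *Let $s=1$. For every $\sigma>0$, we have $H>0$ if and only if either $\Delta>1$, or $\Delta=1$ and $p>1/2$. If $\Delta=1$, then $H\to\max\{2p-1,0\}$ as $\sigma\to0$.*

Survival of the risky project thus does not depend on the variance. It depends on whether the signal is recorded in units finer than the distance between the states.

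**Proof of Theorem 1:** The Gaussian likelihood ratio gives

$$\log\frac{\beta_j}{1-\beta_j}=-\frac{\Delta j}{\sigma^2}+O(1)\quad\text{uniformly in }j\in\mathbb Z.$$

Hence $\prod_{j\le0}\beta_j>0$ and $\beta_J\to0$ as $J\to\infty$. Moreover, $\log q_J=-J^2/(2\sigma^2)+O(J)$ and $q_J/\sum_{j\ge J}q_j\to1$.

Put $w_J=q_J^{-1}\prod_{1\le j<J}\beta_j$. Conditioning on the least $J\ge1$ with $\chi_J=1$ yields

$$\Big(\prod_{j\le0}\beta_j\Big)\sum_{J\ge1}(1-\beta_J)\frac{q_J}{\sum_{j\ge J}q_j}\,w_J\;\le\;E[1/Z]\;\le\;\sum_{J\ge1}w_J. \tag{2}$$

So $H>0$ if and only if $\sum w_J<\infty$. Since $\log w_J=(1-\Delta)J^2/(2\sigma^2)+O(J)$, this settles $\Delta\ne1$.

Let $\Delta=1$. Write $g_j$ for the probability of signal $j$ given a recession, and put $z_j=g_j/g_{j-1}$ and $\rho=(1-p)/p$. Then $q_j=pg_{j-1}(1+\rho z_j)$ and $\beta_j=\rho z_j/(1+\rho z_j)$. The product in $w_J$ telescopes:

$$w_J=\frac{\rho^{J-1}}{p\,g_0\prod_{j=1}^J(1+\rho z_j)}.$$

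For $j\ge1$ we have $z_j\le e^{-(j-1)/\sigma^2}$, so the denominator has a finite positive limit. Hence $\sum w_J<\infty$ exactly when $\rho<1$, that is, when $p>1/2$.

Finally, let $\sigma\to0$ with $\rho<1$. Then $g_0\to1$ and $\sum_{j\ge1}z_j\to0$. For $j\le0$, symmetry gives $1-\beta_j\le z_{1-j}/\rho$. For $j\ge1$, we have $q_{j+1}/q_j\le(1+\rho)z_j$. So every factor multiplying $w_J$ on the left of (2) tends to one. By dominated convergence, both sides of (2) tend to $\sum_J\rho^{J-1}/p=1/(2p-1)$. **Q.E.D.**

## 3. Thin Tails and Maximin Actions

Let $A$ and $\Omega$ be finite sets of actions and states, and let $\{1,2,\dots\}$ be the set of signals. In period $t$ the decision maker chooses $a(t)$. A state $\omega$ and a signal $j$ are then drawn with probability $P_t(\omega,j)$, which may depend on the history and on $a(t)$. Write $P_t(j)=\sum_\omega P_t(\omega,j)$. She observes the signal and her payoff.

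The payoff function on $A\times\Omega$ may depend on the history, but the minimal payoff $\underline u(a)$ of each action does not. Let $\underline u=\max_a\underline u(a)$. In this section we assume that the maximum is attained by a unique *maximin action* $a^*$.

Fix a probability distribution $r$ with $r_1\ge r_2\ge\cdots>0$, and put $R_J=\sum_{j>J}r_j$. We number the conditions as Matsushima does. The constant $\varepsilon\in(0,1)$ may depend on the problem and the procedure.

**Condition 1(r) (Uniform Bounds):** After every history, $P_t(\omega,j)\ge\varepsilon r_j$ and $P_t(j)\le r_j/\varepsilon$ for all $\omega$ and $j$.

On a finite set of signals, this is equivalent to his Condition 1.

Call a pair $(a,j)$ a *cell*. It is *visited* when $a$ is chosen and $j$ is observed. At the start of period $t$, the decision maker holds evaluations $v_t(a,j)$ and beliefs $\delta_t^a$ over signals. A *maximizer* is an action that maximizes $V_t(a)=\sum_j\delta_t^a(j)v_t(a,j)$. The next five conditions are Matsushima's, with his consistency requirement included.

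**Conditions 2 and 3 (Consistency and Inertia):** Each maximizer, and also $a(t-1)$, is chosen with probability at least $\varepsilon$. No other action is chosen.

**Condition 4 (Minimal Evaluation):** $v_t(a,j)\ge\underline u(a)$.

**Condition 5 (Independence of Irrelevant Experiences):** The evaluation of a cell changes only when the cell is visited.

**Condition 6 (Uniform Adaptation of length $s$):** If each of the last $s$ periods was a visit to $(a,j)$ with payoff $\underline u(a)$, then $v_t(a,j)=\underline u(a)$ and $\delta_t^b(j)=1$ for all $b\in A$.

These conditions would let her act on a signal that she has never seen. With infinitely many signals this matters, so we add one condition.

**Condition 7 (Recent Beliefs):** There is an $M$ such that, for $t>M$, every $\delta_t^a$ is supported on the signals of the last $M$ periods.

We may take $M\ge s$. The $s$-strike rule satisfies Conditions 2 through 7.

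We say that a procedure *adapts cell by cell* if, in addition, $v_t(a,j)=\underline u(a)$ whenever the cell has had at least $s$ visits and the last $s$ of them paid $\underline u(a)$. These visits need not be consecutive.

In a game, the state is the opponents' action profile. A one-to-one map $\pi$ assigns to each state the signal regarded as reporting it. The subjective payoff function is $\hat u_t(a,\omega)=v_t(a,\pi(\omega))$.

**Definition 1:** The *maximin property* holds if, almost surely, the following is true in a set of periods of limiting frequency one: $a(t)=a^*$, and $\hat u_t(a^*,\omega')\ge\underline u>\hat u_t(a,\omega)$ for all $a\ne a^*$ and all $\omega,\omega'$.

If every player has this property, the subjective game is trivial with frequency one.

**Theorem 2:** *Fix $r$ and $s\ge1$.*

*(i) If (1) holds, the maximin property holds for every problem satisfying Condition 1(r) and every procedure satisfying Conditions 2 through 7 with length $s$.*

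*(ii) If (1) fails, then for every $\xi>0$ there are such a problem and such a procedure for which the limiting frequency of $a^*$ is almost surely below $\xi$. Two actions and two i.i.d. states suffice.*

*(iii) Within the class of procedures that adapt cell by cell, (i) and (ii) hold with (1) replaced by $\liminf_JR_J^{1/J}=0$.*

The proof of (i) compares two counts. However the environment behaves, a definite fraction of the uses of an action $a\ne a^*$ occur while its first $J$ cells are all spoiled. A fixed fraction of those uses lead to an interruption that only a signal beyond $J$ can end. The supply of such signals therefore bounds the use of $a$.

**Proof of Theorem 2:** Let $\mathcal F_t$ be the information up to and including the choice of $a(t)$. If $D_t\in\mathcal F_{t+\ell}$ for a fixed $\ell$, then almost surely

$$\sum_{t\le T}\big(1_{D_t}-\Pr(D_t\mid\mathcal F_t)\big)=o(T).$$

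This is the strong law for bounded martingale differences, applied to each residue class modulo $\ell$. All $o(T)$ terms below come from it.

We first prove (i) and the positive half of (iii) together. Fix $a\ne a^*$ and $J$.

*Step 1: The first $J$ cells are often spoiled.* Define properties $E_n$ of histories, and constants $\alpha_j$, as follows.

- For (i), let $n\in\{0,1\}^J$. The property $E_n$ says that cell $(a,j)$ has evaluation $\underline u(a)$ whenever $n_j=1$. Put $\alpha_j=\varepsilon^{2s-1}r_j^s$.
- For (iii), let $n\in\{0,\dots,s\}^J$. The property $E_n$ says that, for each $j\le J$, cell $(a,j)$ has had at least $n_j$ visits and the last $n_j$ paid $\underline u(a)$. Put $\alpha_j=\varepsilon r_j$.

Let $N(n)$ count the periods $t\le T$ that start with $E_n$ true and have $a(t)=a$. In particular, $N(0)$ counts all uses of $a$.

Take $n\ne0$. Let $S=\{j:n_j>0\}$ and $r(S)=\sum_{j\in S}r_j$. Call a visit to a cell $(a,j)$ with $j\in S$ *relevant*. Only relevant visits can change whether $E_n$ holds. So the number of relevant visits after which $E_n$ holds exceeds the number before which it holds by at most one. The latter number is at most $r(S)N(n)/\varepsilon+o(T)$.

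For a bound in the other direction, take $j\in S$ and a period $t$ counted in $N(n-e_j)$, where $e_j$ is the unit vector. In case (i), with probability at least $\alpha_j$, periods $t,\dots,t+s-1$ are all visits to $(a,j)$ with minimal payoff. In case (iii), with probability at least $\alpha_j$, period $t$ is such a visit. Either event ends in a relevant visit after which $E_n$ holds, and distinct pairs $(t,j)$ give distinct final visits. Therefore

$$\frac{r(S)}{\varepsilon}N(n)\ge\sum_{j\in S}\alpha_jN(n-e_j)-o(T).$$

Put $\mu_j=\varepsilon\alpha_j/r_j$. Since $\sum_{j\in S}\alpha_j/\mu_j=r(S)/\varepsilon$, induction on $\sum_jn_j$ gives

$$N(n)\ge N(0)\prod_{j\le J}\mu_j^{n_j}-o(T). \tag{3}$$

*Step 2: Each interruption uses up a rare signal.* Let $\bar n$ be the largest vector. Under $E_{\bar n}$, the first $J$ cells of $a$ all have evaluation $\underline u(a)$.

Take a period $t$ counted in $N(\bar n)$. Suppose that periods $t,\dots,t+M-1$ are all visits to $(a,1)$ with minimal payoff. Then $E_{\bar n}$ still holds, and

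$$V_{t+M}(a)=\underline u(a)<\underline u\le V_{t+M}(a^*).$$

So she leaves $a$ in period $t+M$ with probability at least $\varepsilon$. Call this whole event a *departure*. Its conditional probability is at least $(\varepsilon^2r_1)^M$.

After a departure, Conditions 5 and 7 keep $a$ from being a maximizer, and hence from being chosen, until a signal greater than $J$ has appeared. Two departures are therefore separated by such a signal. There are at most $R_JT/\varepsilon+o(T)$ of these signals, so

$$(\varepsilon^2r_1)^MN(\bar n)\le R_JT/\varepsilon+o(T).$$

Together with (3), this gives a constant $C$, independent of $J$, such that

$$\limsup_{T\to\infty}\frac{N(0)}T\le
\begin{cases}
C\,\varepsilon^{-2sJ}R_J/(r_1\cdots r_J)^{s-1}&\text{in case (i)},\\[2pt]
C\,\varepsilon^{-2sJ}R_J&\text{in case (iii)}.
\end{cases} \tag{4}$$

Under the respective hypothesis, the infimum of the right side over $J$ is zero. Hence $a^*$ is chosen with frequency one.

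*Step 3: Triviality.* Fix $a\ne a^*$ and a signal $j$. Consider a period $t$ with $a(t)=a^*$ and $v_t(a,j)\ge\underline u$. If periods $t,\dots,t+s-1$ are visits to $(a^*,j)$ with payoff $\underline u$, then $V_{t+s}(a)\ge\underline u=V_{t+s}(a^*)$. In that case some action other than $a^*$ is a maximizer.

Thus $a(t+s)\ne a^*$ with conditional probability at least $(\varepsilon^2r_j)^s$. By Step 2, the periods $t$ considered must have frequency zero. Applying this to the finitely many signals $\pi(\omega)$, and using Condition 4 for $a^*$, proves the maximin property.

*Step 4: Necessity.* Suppose that (1) fails. Then there is a $d>0$ such that $R_J\ge d^J(r_1\cdots r_J)^{s-1}$ for all $J\ge1$.

Take the optimistic $s$-strike manager. Let the signal have law $r$ and be independent of the state, and let a recession have probability $\eta<1/2$. Condition 1(r) holds, and $\beta_j=\eta^sr_j^{s-1}$ is nonincreasing in $j$. By Lemma 1, it suffices to show that $E[1/Z]\to1$ as $\eta\to0$.

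Put $y_J=R_{J-1}/(4J)$, which decreases from $1/4$ to $0$. We claim that

$$\Pr(Z<y_J)\le2^J\beta_1\cdots\beta_J. \tag{5}$$

If $r_J\ge2y_J$, then $Z<y_J$ forces $\chi_1=\dots=\chi_J=0$, and (5) follows.

Otherwise the signals $j\ge J$ have total mass $4Jy_J$, and each has mass below $2y_J$. Taking them in order, we can form $J$ disjoint groups, each with mass in $[2y_J,4y_J)$. If $Z<y_J$, then more than half the mass of every group has $\chi_j=0$. For one group this has probability at most $2\beta_J$, by Markov's inequality. The groups are independent, so (5) follows again.

By (5), $Z>0$ almost surely. Also $E[1-Z]\le\eta$. Splitting the expectation at the levels $y_J$, we obtain

$$1\le E[1/Z]\le1+4\eta+\sum_{J\ge1}\frac{\Pr(Z<y_J)}{y_{J+1}}\le1+4\eta+\sum_{J\ge1}4(J+1)\left(\frac{2\eta^s}{d}\right)^J.$$

The right side tends to one as $\eta\to0$. This proves (ii).

The $1$-strike rule satisfies Condition 6 and adapts cell by cell for every length $s$. So the case $s=1$ of this step also proves the negative half of (iii). **Q.E.D.**

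## 4. Thick Tails and Subjective Games

We now describe what replaces maximin behavior when the tail is thick. In this section the payoff function $u(a,\omega)$ is fixed, and the maximin action need not be unique. The probabilities $P_t$ may still depend on the history. Write $k=|A|$ and $\Omega=\{1,\dots,m\}$, and let $\pi(\omega)=\omega$.

**Definition 2:** An *averaging procedure* with window $s$ evaluates a cell at a constant $K\ge\max u$ until the cell has had $s$ visits, and afterwards at the mean payoff of its last $s$ visits. For $t>s$, all beliefs equal the empirical distribution of the last $s$ signals. Choices satisfy Conditions 2 and 3.

An averaging procedure satisfies Conditions 2 through 7 and adapts cell by cell.

**Definition 3:** An action $a$ is *obviously dominated* if $\max_\omega u(a,\omega)<\underline u$. Let $B$ be the set of all other actions.

This is the strict, simultaneous-move form of the notion in Li (2017). The set $B$ is a singleton for every player exactly when the objective game is itself trivial.

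**Theorem 3:** *Fix a payoff function and an averaging procedure.*

*(i) Suppose that Condition 1(r) holds and $j^{-1}\log(1/r_j)\to0$. Then $\liminf_t\Pr(a(t)=a)>0$ for every $a\in B$, and $\Pr(a(t)=a)\to0$ for every $a\notin B$.*

*(ii) Suppose that $B=A$, and let $\gamma,\xi>0$. There is a monitoring technology $q(j\mid\omega)$, with full support and $q(\omega\mid\omega)\ge1-\xi$, that has the following property. Whenever every state has conditional probability at least $\gamma$ in every period, Condition 1(r) holds with $r_j\propto j^{-2}$, and*

$$\Pr(\hat u_t=u)\ge1-\xi\quad\text{for all sufficiently large }t.$$

In an $n$-person game without obviously dominated actions, apply (ii) to each player with $\xi/n$ in place of $\xi$. The subjective game then equals the objective game with probability at least $1-\xi$ in every late period.

The difficulty is a circularity. An action is used only if some signal recommends it, and its evaluations are renewed only if it is used. We resolve this by passing between scales: recommendations among the first $2J$ signals renew the cells of the first $J$ signals, and renewed cells very probably contain recommendations.

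For each action, fix a best state and a worst state. Say that signal $j$ *favors* $a\in B$ if the following three statements hold:

- Every cell $(b,j)$ with $b\in A$ has had at least $s$ visits.
- The last $s$ visits to $(a,j)$ occurred in the best state for $a$.
- For each $b\in B\setminus\{a\}$, the last $s$ visits to $(b,j)$ occurred in the worst state for $b$.

In that case $v_t(a,j)\ge\underline u\ge v_t(b,j)$ for all $b\ne a$. Let $F_J(t)$ be the event that, at the start of period $t$, some $a\in B$ is favored by no signal in $\{m+1,\dots,J\}$.

**Lemma 2:** *Suppose that $j^{-1}\log(1/r_j)\to0$ and that, after every history,*

$$\varepsilon r_j\le P_t(j)\le r_j/\varepsilon\ \text{ for all }j,\qquad P_t(\omega,j)\ge\varepsilon r_j\ \text{ for all }\omega\text{ and all }j>m. \tag{6}$$

*Define $c>0$ by $e^{-(k+1)c}=1-(\varepsilon^2/m)^{sk}$, and put $L_J=\lceil e^{cJ/8}\rceil$. There is a $J_0$, depending only on $k,m,s,\varepsilon$ and $r$, such that*

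$$\Pr(F_J(t))\le e^{-cJ/2}\quad\text{for all }J\ge J_0\text{ and }t>L_J.$$

**Proof of Lemma 2:**

*Step 1: Cells are renewed.* Put $\theta_J=\varepsilon(\varepsilon r_J)^{s+1}$, so that $\theta_J=e^{-o(J)}$. Take a cell $(a,j)$ with $j\le J$. Suppose that, at the start of period $t$, either this cell has had fewer than $s$ visits, or some $i\in\{m+1,\dots,J\}$ favors $a$. We claim that the cell is visited in one of the periods $t,\dots,t+s$ with conditional probability at least $\theta_J$.

In the first case, let signal $j$ occur $s$ times in a row. Unless the cell has been visited in these periods, its evaluation is still $K$, so $a$ is then a maximizer.

In the second case, let signal $i$ occur $s$ times in a row. Let the state each time be best for $a$ if $a$ is chosen, and worst for the chosen action otherwise. Then $i$ still favors $a$, so $a$ is again a maximizer.

Either run has probability at least $(\varepsilon r_J)^s$. Once $a$ is a maximizer, a visit to $(a,j)$ follows with probability at least $\varepsilon^2r_J$. This proves the claim.

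Now divide an interval of $L$ periods into $s$ segments, each containing $\lfloor L/(s(s+1))\rfloor$ blocks of length $s+1$. If the cell gets fewer than $s$ visits, some segment has none. The probability that this happens, while the premise of the claim holds throughout the interval, is at most $s(1-\theta_J)^{\lfloor L/(s(s+1))\rfloor}$.

Define two more events:

- $U_J(t)$: some cell $(a,j)$ with $a\in A$ and $j\le J$ has had fewer than $s$ visits before $t$.
- $W_J(t)$: some cell $(a,j)$ with $a\in B$ and $j\le J$ has had fewer than $s$ visits in periods $t-L_J,\dots,t-1$.

For large $J$, we have $kJs(1-\theta_{2J})^{\lfloor L_J/(s(s+1))\rfloor}\le e^{-cJ}$. Apply the bound above with $2J$ in place of $J$, first to periods $1,\dots,L_J$ and then to periods $t-L_J,\dots,t-1$. For $t>L_J$, this gives

$$\Pr(U_J(t))\le e^{-cJ},\qquad \Pr(W_J(t))\le e^{-cJ}+\sum_{\tau=t-L_J}^{t-1}\Pr(F_{2J}(\tau)). \tag{7}$$

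*Step 2: Renewed cells favor every action in $B$.* Fix an interval of $\ell$ periods ending at $t-1$. Let $D$ be the event that $F_J(t)$ occurs, $U_J(t)$ does not, and each cell $(b,j)$ with $b\in B$ and $j\le J$ gets at least $s$ visits in the interval. We show that

$$\Pr(D)\le C\ell e^{-cJ}, \tag{8}$$

where $C$ depends only on $k,m,s,\varepsilon$.

Generate the outcomes in the interval by rejection sampling. Give each action an independent i.i.d. list of triples $(\omega,j,y)$. The components are independent, with $\omega$ uniform on $\Omega$, $j$ distributed as $r$, and $y$ uniform on $[0,1]$. When an action is chosen in period $\tau$, read further in its list until a triple satisfies $y\le\varepsilon P_\tau(\omega,j)/r_j$, and take its $(\omega,j)$ as the outcome.

By (6), this threshold is at most one. So each triple is accepted with probability $\varepsilon/m$, and the outcome has law $P_\tau$. Also by (6), a triple with $j>m$ and $y\le\varepsilon^2$ is accepted whenever it is read, whatever the history. Call such a triple *sure*.

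The expected number of triples read is $\ell m/\varepsilon$. Put $n=\lceil e^{cJ}\rceil$. By Markov's inequality, more than $n$ triples are read with probability at most $(m/\varepsilon)\ell e^{-cJ}$.

Next fix $a\in B$ and deterministic lengths $n_b\in\{1,\dots,n\}$ for $b\in B$. Cut each list $b\in B$ at its length, and condition on the signal components. Suppose that each cut list contains every $j\in\{m+1,\dots,J\}$ at least $s$ times.

Call $j$ *successful* if, on each cut list, the last $s$ triples with signal $j$ are sure and carry the state required for $j$ to favor $a$. These events are conditionally independent across $j$, and each has probability at least $(\varepsilon^2/m)^{sk}$. So no signal is successful with probability at most $e^{-(k+1)c(J-m)}$.

Suppose that the $n_b$ are the lengths actually read and that $U_J(t)$ fails. Then a successful signal does favor $a$, because sure triples are accepted. A union bound over $a$ and the lengths therefore gives

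$$\Pr(D)\le\frac m\varepsilon\,\ell e^{-cJ}+kn^ke^{-(k+1)c(J-m)}.$$

This proves (8).

*Step 3: Induction.* We use strong induction on $t$, simultaneously for all $J\ge J_0$.

If $L_J<t\le2L_{2J}$, apply (8) to periods $1,\dots,t-1$. Together with (7), this gives

$$\Pr(F_J(t))\le(1+2CL_{2J})e^{-cJ}.$$

If $t>2L_{2J}$, every $\tau$ in (7) satisfies $L_{2J}<\tau<t$. The induction hypothesis at scale $2J$ then gives

$$\Pr(W_J(t))\le(1+L_J)e^{-cJ}. \tag{9}$$

Applying (8) to the last $L_J$ periods, we obtain

$$\Pr(F_J(t))\le(2+L_J+CL_J)e^{-cJ}.$$

Since $L_J\le L_{2J}\le2e^{cJ/4}$, both bounds on $\Pr(F_J(t))$ are at most $e^{-cJ/2}$ once $J_0$ is large enough. **Q.E.D.**

**Proof of Theorem 3:** (i) Condition 1(r) implies (6). Let $a\in B$ and $t>L_{J_0}$. Lemma 2 and the second run described in its Step 1 give

$$\Pr(a(t+s)=a)\ge(1-e^{-cJ_0/2})\,\varepsilon(\varepsilon r_{J_0})^s.$$

Now let $a\notin B$. If $U_J(t)$ fails and the last $s$ signals are at most $J$, then $V_t(a)<\underline u$, so $a$ is not a maximizer. Hence, for each large $J$, the probability that $a$ is a maximizer is eventually at most $e^{-cJ}+sR_J/\varepsilon$. This probability therefore tends to zero. By Conditions 2 and 3,

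$$\Pr(a(t)=a)\le o(1)+(1-\varepsilon)\Pr(a(t-1)=a),$$

and so $\Pr(a(t)=a)\to0$.

(ii) We may assume that $\xi\le1/2$. Let $r_j\propto j^{-2}$ and $0<\eta\le\xi/(2m)$. Define

$$q(j\mid\omega)=\frac{\xi\,r_j}{2R_m}\quad(j>m),\qquad q(j\mid\omega)=\eta\quad(j\le m,\ j\ne\omega),$$

and give the remaining probability, which is at least $1-\xi$, to $j=\omega$.

Condition 1(r) holds with a constant depending on $\eta$. The weaker bounds (6), however, hold with an $\varepsilon$ that does not depend on $\eta$, because $\gamma/2\le P_t(j)\le1$ for $j\le m$. Thus $c$, $L_J$ and $J_0$ do not depend on $\eta$.

Choose $J\ge\max\{J_0,m\}$ with $(1+L_J)e^{-cJ}\le\xi/2$. Then choose $\eta$ with $m\eta L_J\le\xi/2$. Let $t>2L_{2J}$. By (9), with probability at least $1-\xi$ the last $L_J$ periods have two properties. Every cell $(a,j)$ with $j\le m$ is visited at least $s$ times, and every observed signal $j\le m$ equals the true state. On this event, $\hat u_t=u$. **Q.E.D.**

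## 5. Several Examples

**Poisson Tails:** Let $r_j\propto1/j!$. The maximin property holds when $s=1$, and for every procedure that adapts cell by cell. For $s\ge2$, Uniform Adaptation alone does not guarantee it. Hence it matters whether the bad experiences must be consecutive, a distinction that has no effect on the conclusion when the signals are finite.

**Doubly Exponential Tails:** Let $r_j\propto\exp(-d^j)$ with $d>1$. The logarithm of the ratio in (1) is

$$-\frac{d-s}{d-1}\,d^{J+1}+O(J).$$

So (1) holds exactly when $d>s$.

**Geometric Tails:** Let $r_j=(1-x)x^{j-1}$, with signals independent of the states. For the optimistic $1$-strike manager, the least $J$ with $\chi_J=1$ has probability $p(1-p)^{J-1}$, and then $(1-x)x^{J-1}\le Z\le x^{J-1}$. The risky project therefore has positive frequency exactly when $x>1-p$.

For averaging procedures, (4) gives maximin choice with frequency one whenever $x<\varepsilon^{2s}$. So the hypothesis of Theorem 3(i) cannot be relaxed to cover all exponential tails.

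**The Classical Games:** The prisoner's dilemma, the stag hunt, the hawk-dove game, pure coordination and matching pennies have no obviously dominated action. By Theorem 3(ii), each can be the long-run subjective game of players who satisfy Uniform Adaptation and never experiment. In the prisoner's dilemma, Theorem 3(i) shows that cooperation keeps a probability bounded away from zero, although it is strictly dominated.

## 6. Discussions

Theorem 2 concerns frequencies, whereas Matsushima obtains permanent lock-in. This weakening is unavoidable. The optimistic manager always has some signal with a good evaluation, so she returns to the risky project infinitely often under every tail.

Optimism does not by itself explain the survival of risky actions. Theorem 2(iii) drives the optimistic procedures of Theorem 3 to the maximin action when the tail is thin. Conversely, Lemma 1(ii) shows that the thresholds of Theorem 1 also decide whether a pessimist can escape lock-in. Our proof of Theorem 3 does use optimism, to ensure that every cell is tried.

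Gaussian noise has a thin tail, but its likelihood ratios are unbounded, so it violates Condition 1(r). Its extreme readings are rare, but they are also very hard to spoil. Theorem 1 shows that the two effects cancel to leading order at $\Delta=1$.

The constructions have limits. The example for Theorem 2(ii) uses uninformative signals. The technology in Theorem 3(ii) makes false reports much rarer than uninformative readings, and we do not claim its conclusion for every almost perfect technology. We have also not determined the surviving set for many actions at exactly exponential tails, where it depends on the constants.

## 7. Learning and Recurrence

The closest work is Matsushima (1997), from which we take the model, Conditions 2 through 6, the manager example and the idea of spoiling evaluations signal by signal. Matsushima (1998) derives a related misperception in coordination problems. Sarin and Vahid (1999) obtain maximin choice with one assessment per action, and Denrell and March (2001) call the underlying asymmetry the hot stove effect. Banihashem, Hajiaghayi, Shin and Slivkins (2023) bound the failure probability of greedy learning in bandit problems. To our knowledge, this literature has not treated infinitely many signal-contingent evaluations or identified a tail condition for lock-in.

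Bastani, Bayati and Khosravi (2021) show that random variation can replace deliberate exploration. Their learner sees a context before acting and pools a growing sample through a parametric model. Ours sees the signal afterwards, remembers a bounded number of payoffs per cell, and makes no inference across cells. With uninformative signals she resembles the ensemble sampler of Lu and Van Roy (2017), with infinitely many members drawn at unequal rates. The role of unbounded likelihood ratios in Theorem 1 recalls Smith and Sørensen (2000).

Mathematically, one action's evaluations, observed only when that action is used, are close to the chain on infinitely many bits whose recurrence was characterized by Darling and Erdős (1968); see also Muratov and Zuyev (2016). The return-probability calculation in Lemma 1(ii), and the appearance of a threshold at geometric tails, belong to that line of work. The additional issues here are that the evaluations control the speed of their own revision, that several actions compete, and that the environment may respond to the whole history.
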